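# Shepp Statistics and the Best Strong Approximation of Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a fractional sum of i.i.d. standardised sub-Gaussian variables, attracted to a fractional Brownian motion $B_H$ with $H\neq 1/2$. If $H>1/2$, assume that the third moment vanishes. We prove that the best couplings, which may depend on $n$, have error $\max_{t\le n}|X(t)-B_H(t)|=(\kappa+o_P(1))(\ln n)^{H+1/2}$, and we identify $\kappa$. It is the largest gap between the Erdős–Rényi–Shepp limits of the two processes, taken over all linear contrasts. We reduce $\kappa$ to a one-parameter supremum for a class of skewed laws when $H<1/2$, and for coin tossing when $1/2<H\le2/3$.

**Key Words:** Shepp statistics; Erdős–Rényi law; strong approximation; optimal coupling; fractional Brownian motion.

**AMS Classification:** Primary 60F17; secondary 60G22, 60G70, 60F10

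## 1 Introduction

Fix $H\in(0,1)$, $H\ne1/2$, and put $d=H-1/2$, $\alpha=H+1/2$. With $W$ a two-sided Brownian motion, a standard fractional Brownian motion (fBm) is given by
$$B_H(t)=\int k_t\,dW,\qquad k_t=q_t-q_0,\qquad q_t(s)=c_H(t-s)^d\,1_{\{s<t\}},$$
where $c_H=\sqrt{\Gamma(2H+1)\sin\pi H}/\Gamma(\alpha)$. Its Shepp statistic $M_H(T)$ is the maximum of the field $Z_H(\tau,s)=B_H(s+\tau)-B_H(s)$ over $[0,1]\times[0,T]$. Zholud (2008) found the tail of this statistic for Brownian motion. Hashorva and Tan (2013) obtained the tail and a Gumbel law for $H<1/2$, and Dębicki, Hashorva and Ji (2016) treated $H>1/2$.

To use such results on data, one must know how closely $Z_H$ can follow the increments of a discrete series. Let $\xi_j$, $j\in\mathbb Z$, be i.i.d. with mean $0$ and variance $1$, and suppose that for some $\sigma\ge1$
$$\Lambda(\lambda):=\ln\mathbb E e^{\lambda\xi_0}\le\sigma^2\lambda^2/2,\qquad\lambda\in\mathbb R.\tag{1.1}$$
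We consider the fractional sums
$$X(t)=\sum_{j}(a_{t-j}-a_{-j})\xi_j,\qquad a_j=0\ \ (j<0),\qquad\sum_{j\ge1}(a_j-c_Hj^d)^2<\infty.\tag{1.2}$$
They include the discretised version of the integral above and the normalised partial sums of fractional ARIMA$(0,d,0)$ series. Set
$$\Delta_n=\max_{t=0,\dots,n}|X(t)-B_H(t)|.$$

Shepp statistics bound $\Delta_n$ from below. Shepp (1964) and Erdős and Rényi (1970) observed that, for ordinary sums, the largest increment over windows of length $c\ln n$ depends on the law of the summands. This is why the logarithmic error of Komlós, Major and Tusnády (1975, 1976) cannot be reduced in order. See Bártfai (1966) for that argument and Deheuvels (1991) for functional limit laws.

In the other direction, Szabados (2001) applied the Komlós–Major–Tusnády coupling to fractional sums of coin tosses. In our units his error is $O(\ln n)$ for $H<1/2$ and $O(n^{d}\ln n)$ for $H>1/2$. Polynomial rates under moment conditions are in Wang, Lin and Gulati (2003). In the Brownian setting, upper bounds with explicit constants are due to Bretagnolle and Massart (1989) and Ye and Austern (2025).

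Theorem 2.1 below shows that the lower bound from Shepp statistics is attained, including its constant, once increments are replaced by general linear contrasts.

Three ingredients of the proof are borrowed. On long scales we use the dyadic scheme for smooth, almost Gaussian laws, as in Götze and Zaitsev (2001). Smoothing one part of a sum by another goes back to Sakhanenko (1984). On the scale $\ln n$ we match rare events by the theorem of Strassen (1965). The main difficulty is that this matching is not local. We deal with it by cutting the line at random points which avoid all rare events.

The results are stated in Section 2 and proved in Section 3.

## 2 Main Results

We first introduce the constant. Norms and scalar products without a subscript refer to $L^2(\mathbb R)$. A *contrast* is a finite sum $\mu=\sum\mu_i\delta_{\tau_i}$ with $\sum\mu_i=0$ and $\sum|\mu_i|\le1$. Put $k_\mu=\sum\mu_ik_{\tau_i}$ and
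$$h(k)=\inf_{\lambda>0}\frac1\lambda\Big(1+\int\Lambda(\lambda k(s))\,ds\Big),\qquad\kappa=\sup_\mu\Big|h(k_\mu)-\sqrt2\,\|k_\mu\|\Big|.$$
Translating $\mu$ changes neither term. For $\tau_i\ge0$, the Shepp statistic of the contrast is
$$M_n^\mu(X)=\max_{s=0,\dots,\lfloor n/2\rfloor}\ \sum_i\mu_iX(s+\lfloor\tau_i\ln n\rfloor).$$
By Lemma 3.1, $h(k_\mu)$ and $\sqrt2\|k_\mu\|$ are the limits of $M_n^\mu/(\ln n)^\alpha$ for $X$ and for $B_H$.

**Theorem 2.1.** *Let $H\neq1/2$ and assume (1.1) and (1.2).*

*(i) $\kappa>0$ unless $\xi_0$ is Gaussian. Further, $\kappa<\infty$ if and only if $H<1/2$ or $\mathbb E\xi_0^3=0$.*

*(ii) For every sequence of couplings of $X$ and $B_H$, and every $c<\kappa$,*
$$\mathbb P\big(\Delta_n>c(\ln n)^{H+1/2}\big)\to1.$$

*(iii) If $\kappa<\infty$, there are couplings, one for each $n$, under which*
$$\Delta_n/(\ln n)^{H+1/2}\to\kappa\quad\text{in probability.}$$

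For $H<1/2$ an important role is played by the error in predicting $B_H$ a time $\ell$ ahead. Half of its kernel is $u_\ell=\frac12q_01_{(-\ell,0)}$. Let
$$\kappa_0=\sup_{\ell>0,\ \pm}\Big|h(\pm u_\ell)-\sqrt2\,\|u_\ell\|\Big|.$$

**Theorem 2.2.** *Let $H<1/2$ and assume (1.1). Then $\kappa\ge\kappa_0$, with equality if $\Lambda''$ is monotone on $\mathbb R$. If $\xi_0$ is symmetric and $\Lambda''$ is non-increasing on $[0,\infty)$, then $\kappa\le2^{1/2-H}\kappa_0$.*

**Theorem 2.3.** *Let $\mathbb P(\xi_0=\pm1)=1/2$.*

*(i) If $H<1/2$, then $\kappa_0=c_HH^{H-1/2}/(4H+2)$ and $\kappa_0\le\kappa\le2^{1/2-H}\kappa_0$.*

*(ii) Put $G_x(y)=x^d(1-y)^d-(x-y)_+^d$ for $0<y<1$. If $1/2<H\le2/3$, then*
$$\kappa=\frac{c_H}{4H+2}\ \sup_{0<x<1}\Big(2\int_0^1G_x^2\Big)^{\alpha}\Big(\frac{H}{x^d(1-x)}\Big)^{2H}.\tag{2.1}$$
*For $H>2/3$ the right-hand side is a lower bound for $\kappa$.*

**Remarks.** a) The proof of Theorem 2.1(ii) uses only the oscillation of $X-B_H$. Hence the best constant for approximating all increments of $X$ on $[0,n]$ by the field $Z_H$ is $2\kappa$.

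b) Let $H<1/2$, $n/m_n\to\infty$ and $m_n/(\ln n)^{1+1/H}\to\infty$. By Theorem 2.1(iii) and self-similarity, $m_n^{-H}\max_{s\le n,\tau\le m_n}(X(s+\tau)-X(s))$ obeys the Gumbel law of Hashorva and Tan (2013) with $T=n/m_n$.

c) The standardised half-normal law has monotone $\Lambda''$, by Sampford (1953). For coin tossing with $H\notin(1/2,2/3]$, we have bounded the supremum defining $\kappa$ but have not evaluated it.

## 3 Proofs

Constants $C$ depend only on $H$ and the law of $\xi_0$. We write "whp" for "with probability tending to one". Let $I$ be the Legendre transform of $\Lambda$. It is smooth and strictly convex near $0$, and $I(x)\ge x^2/(2\sigma^2)$. By convex duality, for $\theta>0$,
$$h(k,\theta):=\sup\Big\{\langle k,f\rangle:\int I(f)\le\theta\Big\}=\inf_{\lambda>0}\frac1\lambda\Big(\theta+\int\Lambda(\lambda k)\Big).\tag{3.1}$$
In particular $h$ is Lipschitz on $L^2$. Dilating time gives
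$$\sup_\mu\big|h(k_\mu,\theta)-\sqrt{2\theta}\,\|k_\mu\|\big|=\theta^\alpha\kappa.\tag{3.2}$$

We measure time in units of $L=\ln n+O(1)$. Put $\xi(s)=\xi_{\lceil Ls\rceil}$, and let $\omega$ be white noise with $\operatorname{Var}\langle k,\omega\rangle=\|k\|^2/L$. We use the norm
$$\|Y\|_*=\inf\{\rho>0:\mathbb Ee^{LY^2/\rho^2}\le2\}.$$
For independent centred variables, $\|\sum Y_i\|_*^2\le C\sum\|Y_i\|_*^2$. Hence
$$\|\langle k,z\rangle\|_*\le C\|k\|\qquad\text{for }z=\xi\text{ and }z=\omega.\tag{3.3}$$
If $O(n)$ variables have norm at most $\rho$, then whp all of them are at most $2\rho$ in absolute value.

Thus a square-summable change of $(a_j)$ changes $X$ on $[0,n]$ by $O_P(\sqrt L)=o_P(L^\alpha)$. We may therefore take $a_j=c_H\int_j^{j+1}x^ddx$. Then, for $Lt\in\mathbb Z$,
$$X(Lt)=L^\alpha\langle k_t,\xi\rangle,\qquad B_H(Lt)=L^\alpha\langle k_t,\omega\rangle.$$

Suppose that $P$ averages over the intervals of a partition with mesh at most $\ell$. Then $|q_t-Pq_t|(s)\le C\ell(t-s)^{d-1}$ for $s\le t-2\ell$. Consequently
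$$\|(1-P)q_t\|\le C\ell^H,\qquad\|1_{(-\infty,t-D]}(1-P)q_t\|\le C\ell D^{H-1}\quad(D\ge2\ell).\tag{3.4}$$

**Lemma 3.1.** *In probability, $M_n^\mu(X)/L^\alpha\to h(k_\mu)$ and $M_n^\mu(B_H)/L^\alpha\to\sqrt2\|k_\mu\|$.*

**Proof:** By (3.3) and the Lipschitz property of $h$, we may replace $k_\mu$ by a function $k$ which is constant on each of finitely many bounded intervals and zero elsewhere. Since $\mathbb Ee^{\lambda L\langle k,\xi\rangle}\le e^{L\int\Lambda(\lambda k)}$, a union bound gives the upper estimate.

Let $f$ be constant on the same intervals, with $\int I(f)<1$. By Cramér's theorem, the averages of $\xi$ over these intervals are close to $f$ with probability at least $n^{-\int I(f)-o(1)}$. There are of order $n/L$ independent translates, so whp this happens for one of them. Now (3.1) gives the lower estimate. The Gaussian case is identical. $\Box$

Until Lemma 3.8 inclusive, assume that $H<1/2$ or $\mathbb E\xi_0^3=0$. Put $\gamma=1/2$ if $H<1/2$ and $\gamma=1$ otherwise, so that $\gamma>H$. Fix $\varepsilon\in(0,1)$, and then large integers $1/\beta$ and $K$. Choose $L$ so that $\beta L$ is an integer.

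Divide the line into *cells* of length $\beta$ and *blocks* of length $K$, with averaging operators $P_\beta$ and $P_K$. A *step function* is a function that is constant on cells. The *fine part* of $v$ is $v-P_Kv$. Let $a=2/(1-H)$, and let $\Omega$ be an interval centred at $0$, with $n^a\le|\Omega|\le2n^a$, whose number of blocks is a power of two. Direct integration gives, for $0\le t\le n$,
$$\|k_t1_{\Omega^c}\|+|\Omega|^{-1/2}\Big|\int_\Omega k_t\Big|\le Cn|\Omega|^{H-1}\le C/n.\tag{3.5}$$

**Lemma 3.2.** *For large $K$ and $n$ there are centred, positive $C^1$ densities $p_m$, $KL\le m\le L|\Omega|$, with the following properties.*

*(a) $|m(\ln p_m)''+1|\le C(L/m)^\gamma$ almost everywhere.*

*(b) For $m=KL$ we have $-m^{-1}\ln p_m(mx)\to\tilde I(x)$ locally uniformly. Here $\tilde I$ is finite and strictly convex, and equals $I$ on a neighbourhood of $\{KI\le3\}$.*

*(c) $\|p_m*p_m-p_{2m}\|_1\le n^{-a-2}$.*

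*(d) Let $Y,U_1,U_2$ be independent with $U_i\sim p_m$. The laws of $(Y+U_1,Y+U_2)$ for $Y\sim p_m$ and for $Y\sim\xi_1+\dots+\xi_m$ differ by at most $n^{-a-2}$ in total variation.*

**Proof:** Choose $y_0>0$ such that $\operatorname{Re}\Lambda(\lambda+iy)\le\Lambda(\lambda)-y^2/4$ for $|\lambda|,|y|\le2y_0$. Let $\chi$ be a smooth even cutoff, equal to $1$ on $[-y_0,y_0]$ and supported in $[-2y_0,2y_0]$. Let $\tilde p_m$ have Fourier transform $\varphi^m\chi$, where $\varphi$ is the characteristic function of $\xi_0$.

Fix a large $R$, put $x_m=R\sqrt{mL}$, and take $K$ large in terms of $R$. For $|x|\le x_m$ let $\Lambda'(\lambda)=x/m$. In the inversion integral, discard $|y|>y_0$ and move the remaining segment to real part $\lambda$. The discarded parts and the horizontal sides contribute $O(e^{-cm})$, also after two differentiations in $x$. With $v=m\Lambda''(\lambda)$, Laplace's method gives
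$$\tilde p_m(x)=\frac{e^{-mI(x/m)}}{\sqrt{2\pi v}}\big(1+O(\tfrac1m)\big),\quad(\ln\tilde p_m)'(x)=-\lambda+O(\tfrac1m),\quad(\ln\tilde p_m)''(x)=-\frac{1+O(1/m)}v.$$
Moreover $\Lambda''(\lambda)=1+O((L/m)^\gamma)$.

For $|x|\ge x_m$, the contour used at $\pm x_m$ gives $|\tilde p_m(x)|\le Ce^{-R^2L/3}$. Integration by parts gives $|\tilde p_m(x)|\le Cm^4x^{-4}$. So, by the choice of $R$, the integral of $(1+|x|)|\tilde p_m|$ over $|x|\ge x_m$ is below any prescribed power of $1/n$.

Continue $\ln\tilde p_m$ beyond $\pm x_m$ as a $C^1$ function with second derivative $-1/m$. Normalise and centre the result to obtain $p_m$. Then (a) and (b) hold, and $\|p_m-\tilde p_m\|_1\le n^{-a-3}$.

With $\tilde p$ in place of $p$, the differences in (c) and (d) have Fourier transforms
$$\varphi^{2m}(\chi^2-\chi)\qquad\text{and}\qquad[\varphi^m(1-\chi)](y_1+y_2)\,[\varphi^m\chi](y_1)\,[\varphi^m\chi](y_2).$$
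The second vanishes unless some $|y_i|\ge y_0/2$. Thus both have bounded support and are $O(m^4e^{-cm})$, together with four derivatives. The $L^1$ norms of the differences are therefore exponentially small. $\Box$

A *smooth block* is a random step function on one block. Its mean is $Y/m$, with $m=KL$ and $Y\sim p_m$. Its fine part is independent of $Y$ and distributed as that of $P_\beta\omega$. A *smooth noise* consists of i.i.d. smooth blocks. It satisfies (3.3), since $p_m$ is centred and strongly log-concave.

On any union of blocks define the convex *energies*
$$\mathcal E_1(v)=\int I(v),\qquad\mathcal E_0(v)=\int\tilde I(P_Kv)+\tfrac12\|v-P_Kv\|^2.$$
On finitely many blocks, $P_\beta\xi$ and smooth noise satisfy large deviation principles with speed $L$ and rates $\mathcal E_1$ and $\mathcal E_0$.

Consider functions of energy at most $3$. Their block means are $O(K^{-1/2})$, so $\tilde I=I$ at these means, and $\mathcal E_i(v)\ge\|v\|^2/(2\sigma^2)$. The two energies agree on functions that are constant on blocks. For a given overall mean, the constant function is the unique minimiser of both.

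**Lemma 3.3.** *A smooth noise $g'$ can be coupled with $\omega$ so that whp*
$$|\langle k_t,g'-P_\beta\omega\rangle|\le CK^{H-\gamma}\qquad\text{for }Lt=0,\dots,n.$$

**Proof:** Give $g'$ the fine part of $P_\beta\omega$. Draw its sum over $\Omega$ from $p_{L|\Omega|}$. Split sums dyadically, each time using the conditional law of two independent $p_m$-variables given their sum. By Lemma 3.2(c), a modification on an event of probability $O(n^{-2})$ makes the block sums i.i.d. with density $p_{KL}$. Outside $\Omega$ use independent smooth blocks.

At each split, the standardised Haar coefficient $c'$ has a symmetric conditional density. The second derivative of its logarithm is $-1+O(\ell^{-\gamma})$, where $\ell=m/L$. Obtain $c'$ by the quantile transform from the corresponding standard Gaussian coefficient $c$ of $\omega$. This transform is odd. Comparing likelihood ratios with centred Gaussian laws on $[0,\infty)$ gives $|c'-c|\le C\ell^{-\gamma}|c|$.

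Given the coarser levels, the differences $c'-c$ at one level are independent and symmetric. By (3.4), this level contributes at most $C\ell^{H-\gamma}$ in the norm $\|\cdot\|_*$. Sum over $\ell=K,2K,\dots$, and use (3.3) and (3.5) for the remainder. $\Box$

**Lemma 3.4.** *Let random vectors $x,y$ of fixed dimension satisfy large deviation principles with speed $L$ and good rates $F,F'$, having unique zeros $x_0,y_0$. Let $\mathcal R$ be an open set containing $(x_0,y_0)$, and let $\theta>0$. Suppose that for each $x$ with $0<F(x)\le\theta$ there is $y$ with $(x,y)\in\mathcal R$ and $F'(y)<F(x)$, and likewise with the roles exchanged. Then for large $n$ there is a coupling with $\mathbb P((x,y)\notin\overline{\mathcal R})\le e^{-\theta L}$.*

**Proof:** By Theorem 11 of Strassen (1965), it suffices to show that
$$\mathbb P(x\in S)\le\mathbb P(y\notin S')+e^{-\theta L}$$
whenever $S\times S'$ misses $\overline{\mathcal R}$. Choose an open neighbourhood $U_0\times V_0\subset\mathcal R$ of $(x_0,y_0)$. Either $S$ misses $U_0$ or $S'$ misses $V_0$. By symmetry we assume the former.

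By hypothesis and compactness, $\{F\le\theta\}\setminus U_0$ is covered by open sets $U_1,\dots,U_p$, for which there are open $V_i$ with $U_i\times V_i\subset\mathcal R$ and $\mathbb P(x\in U_i)=o(\mathbb P(y\in V_i))$. These sets do not depend on $S$ or $S'$. If $S$ meets $U_i$, then $S'$ misses $V_i$. Hence, for large $n$,
$$\mathbb P\Big(x\in S\cap\bigcup_{i\ge1}U_i\Big)\le p\max_{i:\,S\cap U_i\ne\emptyset}\mathbb P(x\in U_i)\le\mathbb P(y\notin S').$$
On the closed complement of $\bigcup_{i\ge0}U_i$, the infimum of $F$ exceeds $\theta$. $\Box$

We shall use a *conditional form* of this lemma. Let $(x,\tau)$ and $(y,\tau')$ be random pairs, and let $\pi$ be the total variation distance between the laws of $\tau$ and $\tau'$. Assume that:

- $\tau$ satisfies the large deviation upper bound with a continuous good rate $F_*$;
- whenever $t_n\to t$ and $F_*(t)<\theta$, the laws of $x$ given $\tau=t_n$ and of $y$ given $\tau'=t_n$ satisfy the hypotheses with $\theta-F_*(t)$ in place of $\theta$.

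Since the sequence $t_n$ is arbitrary, the conclusion is uniform near each such $t$. Couple $\tau$ and $\tau'$ maximally, choose optimal conditional couplings measurably, and integrate. Then $\tau=\tau'$ except with probability $\pi$, and $(x,y)\in\overline{\mathcal R}$ except with probability $\pi+n^{-\theta+o(1)}$.

Next we express the walk through smooth noise. Let $g$ be a step function on one block, with mean $\bar g$ and $\mathcal E_0(g)\le3$. Put
$$\Psi(g)=\bar g+\rho(g-\bar g),$$
where $\rho$ is the largest number with $\mathcal E_1(\Psi(g))\le\mathcal E_0(g)$. Constants are left fixed.

This map is continuous. At a non-constant $g$, upper semicontinuity of $\rho$ follows from lower semicontinuity of $\mathcal E_1$. Every smaller factor gives an interior point of $\{\mathcal E_1<\infty\}$ with strictly smaller energy, which yields lower semicontinuity. At a constant, continuity follows from uniqueness of the minimiser.

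Moreover, each step function $f$ with $\mathcal E_1(f)\le3$ equals $\Psi(g)$ for some $g$ with $\mathcal E_0(g)=\mathcal E_1(f)$. We apply $\Psi$ block by block, and we number the blocks of $\Omega$ from the left.

**Lemma 3.5.** *Let $\nu'>0$. Then $f=P_\beta\xi$ can be coupled with a smooth noise $g$ and with sequences $(U_i)$, $(U_i')$, each i.i.d. and distributed as the mean of a smooth block, so that the following holds whp. With $D_0=0$ and $D_i=U_i'-U_i$,*
$$\bar f_i-\bar g_i=D_i-D_{i-1}\qquad\text{for all blocks of }\Omega,$$
*and $\|f_i-\Psi(g_i)\|+|D_i|\le\nu'$ for all blocks in $[-n,n]$.*

**Proof:** We first construct a single move. Let $f$ be a block of $P_\beta\xi$ and $g$ a smooth block. Let $U,b,U',b'$ be distributed as $\bar g$, with independence inside each of the triples $(f,U,b)$ and $(g,U',b')$. Put
$$\tau=(\bar f+U,\bar f+b),\qquad\tau'=(\bar g+U',\bar g+b').$$
Their laws are $n^{-a-2}$-close by Lemma 3.2(d). By Lemma 3.2(b) and Varadhan's lemma, the conditional rates of $f$ and $g$ are
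$$\mathcal E_i(v)+K\tilde I(t_1-\bar v)+K\tilde I(t_2-\bar v)-F_*(t),\qquad i=1,0.$$
For $F_*(t)<2$ they are convex and vanish at the same constant function.

Take $\mathcal R=\{\mathcal E_0(g)<3,\ \|f-\Psi(g)\|<\nu''\}$. Applying $\Psi$, or taking the preimage described above, does not increase the rate. A small further move towards the minimiser decreases it strictly. The conditional form of Lemma 3.4, with $\theta=2$, therefore couples the triples. We get $\tau=\tau'$ except with probability $n^{-a-2}$, and $\|f-\Psi(g)\|\le\nu''$ except with probability $n^{-2+o(1)}$.

Apply this move successively. The input of move $i$ consists of three items:

- the block $g_i$, with its mean replaced by $b_{i-1}$, where $b_0=\bar g_1$;
- a fresh variable $U_i'$;
- the mean $b'=\bar g_{i+1}$.

Its output is $(f_i,U_i,b_i)$. By induction, $f_1,U_1,\dots,f_i,U_i,b_i$ and the inputs not yet used are independent and have the required laws. Outside $\Omega$ use independent blocks of the walk.

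Whp $\tau=\tau'$ in every move. Then $D_i=\bar f_i-b_{i-1}=\bar g_{i+1}-b_i$, which gives the identity. As $\Psi$ preserves means, whp $|D_i|\le\nu''$ for all blocks in or next to $[-n,n]$. The block used in move $i$ is $g_i-D_{i-1}$. Uniform continuity of $\Psi$ gives the last claim when $\nu''$ is small. $\Box$

The next three lemmas are deterministic. Write $\mathcal Tw(t)=\langle q_t,w\rangle$, and let
$$\mathcal B=\{w\in L^2:|\langle k_\mu,w\rangle|\le1\text{ for all contrasts }\mu\}.$$
Let $\mathcal B_0$ consist of the compactly supported $w\in L^2$ with $\int w=0$ and $\|\mathcal Tw\|_\infty\le1$. For such $w$, the function $\mathcal Tw$ vanishes at infinity. Let $\mathcal B_1$ consist of the $w=\mathcal T^{-1}E$ with $E\in C_c^\infty$ and $|E|\le1$. Here $\mathcal T^{-1}$ is the left fractional derivative of order $\alpha$, divided by $c_H\Gamma(\alpha)$.

**Lemma 3.6.** *Both $\mathcal B_0$ and $\mathcal B_1$ are dense in $\mathcal B$.*

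**Proof:** Let $w\in\mathcal B$, and choose the constant in $E(t)=\langle k_t,w\rangle+\text{const}$ so that $|E|\le1$. We have $|E(t+y)-E(t)|\le|y|^H\|w\|$. By Plancherel's theorem, $\|w\|^2$ is a fixed multiple of
$$\iint|E(t+y)-2E(t)+E(t-y)|^2\,|y|^{-1-2\alpha}\,dt\,dy.$$
In particular the $k_t$ span a dense subspace of $L^2$. Conversely, each compactly supported continuous $E$ for which this integral is finite arises from some $w\in L^2$.

Let $\phi$ be a smooth bump with $0\le\phi\le1$ and $\phi=1$ near $0$. Put $\phi_j=\phi(\cdot/j)$, and let $w_j$ correspond to $\phi_jE$. Expanding the second difference gives $\|w_j\|\le C_\phi(\|w\|+j^{-H})$. Here the cross terms are controlled by $\iint|\phi_j(t+y)-\phi_j(t)|^2y^{-2}\,dt\,dy$, which does not depend on $j$. Thus $w_j\to w$ weakly. By convexity and mollification, $\mathcal B_1$ is dense in $\mathcal B$.

A function $w\in\mathcal B_1$ vanishes near $-\infty$, is $O(s^{-1-\alpha})$ at $+\infty$, and has integral zero. Put
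$$v_j=w1_{(j,\infty)}-j^{-1}\Big(\int_j^\infty w\Big)1_{(j,2j)}.$$
Then $\int v_j=0$ and $v_j(s)=O(s^{-1-\alpha})1_{\{s>j\}}$. Scaling gives $\|v_j\|\to0$ and $\|\mathcal Tv_j\|_\infty=O(1/j)$. So $(w-v_j)/(1+\|\mathcal Tv_j\|_\infty)$ lies in $\mathcal B_0$ and tends to $w$. $\Box$

By the bipolar theorem, $k\in L^2$ is therefore a limit of functions $k_\mu$ as soon as $|\langle k,w\rangle|\le1$ on $\mathcal B_0$ or on $\mathcal B_1$.

**Lemma 3.7.** *We have $\kappa<\infty$. Put $\kappa_1=(1+\varepsilon)^\alpha\kappa+\varepsilon$, and let $K$ be large. If $i\in\{0,1\}$, $f\in L^2$ and $\mathcal E_i(f)\le1+\varepsilon$, then there is $g$ with $\mathcal E_{1-i}(g)\le\mathcal E_i(f)$ and $f-g\in\kappa_1\mathcal B$.*

**Proof:** Let $0<\theta\le2$ and $k=k_\mu\neq0$. The support function of $\{\mathcal E_0\le\theta\}$ is
$$h_0(k,\theta)=\inf_{\lambda>0}\frac1\lambda\Big(\theta+\int\Lambda(\lambda P_Kk)+\frac{\lambda^2}2\|k-P_Kk\|^2\Big).$$
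For $\lambda\le4\sqrt\theta/\|k\|$, apply the bound $|\Lambda(y)-y^2/2|\le C|y|^{2+2\gamma}$. For larger $\lambda$, drop $\theta$ and use that the rest increases with $\lambda$. This gives
$$\big|h_0(k,\theta)-\sqrt{2\theta}\|k\|\big|\le C\|P_Kk\|_\infty^{2\gamma}\|k\|^{1-2\gamma}\le CK^{H-\gamma}.\tag{3.6}$$

We justify the last inequality. For $H<1/2$ it follows from $\|P_Kq_t\|_\infty\le CK^d$. For $H>1/2$, the function $k$ is $d$-Hölder with constant $c_H$, so $\|k\|_\infty\le C\|k\|^{d/H}$. Also $\|P_Kk\|_\infty\le K^{-1/2}\|k\|$. The middle term is thus at most $C\min(\|k\|/K,\|k\|^{1-1/H})\le CK^{H-1}$.

By (3.4), both $h(k)$ and $h_0(k,1)$ are within $CK^H$ of $h(P_Kk)$. Together with (3.6), this proves $\kappa<\infty$.

By (3.2) and (3.6), $|h(k_\mu,\theta)-h_0(k_\mu,\theta)|\le\kappa_1$ for $\theta\le1+\varepsilon$. Take $\theta=\mathcal E_i(f)$. The set $\{\mathcal E_{1-i}\le\theta\}$ is convex and weakly compact, and the $k_\mu$ form a convex symmetric set. The minimax theorem gives
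$$\min_{\mathcal E_{1-i}(g)\le\theta}\ \sup_\mu\langle k_\mu,f-g\rangle=\sup_\mu\ \min_{\mathcal E_{1-i}(g)\le\theta}\langle k_\mu,f-g\rangle\le\kappa_1.\qquad\Box$$

We now localise this matching. Fix $\delta>0$ and put $\eta=\delta^2/(6\sigma^2)$. Let $A$ be a large integer and $\nu=e^{-A/4}$.

The *load* of a function on one side of a block boundary is $\sum_{j=1}^{A^2}e^{-j/A}e_j$, where $e_j$ is its energy on the $j$th block on that side. A *piece* is a bounded interval $J$ made of at least $A^3$ blocks. A function on $J$ is *quiet* for $\mathcal E_i$ if its inward loads at both ends are at most $\eta$.

For $e\ge0$, a step function on $J$ is *$e$-admissible* if it is a sum $w+r+s$ of step functions on $J$ such that:

- $|\mathcal Tw|\le\kappa_1+2\varepsilon$ on $J$, and $|\mathcal Tw|\le\varepsilon e$ outside $J$;
- $P_Kr=0$, $r$ has norm at most $3\delta$ on each block, and $\|r\|^2\le200\sigma^2e$;
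- $\|s\|<\nu$.

**Lemma 3.8.** *The following holds for all large $A$. Let $i\in\{0,1\}$, and let $f$ be a non-constant step function on a piece, quiet for $\mathcal E_i$, with $\mathcal E_i(f)\le1+\varepsilon$. Then there is a step function $g$ on the piece, with the same mean and quiet for $\mathcal E_{1-i}$, such that $\mathcal E_{1-i}(g)<\mathcal E_i(f)$ and $f-g$ is $\mathcal E_i(f)$-admissible.*

**Proof:** Suppose that there are counterexamples $f_A$ with $A\to\infty$. We pass to subsequences freely, and write $\mathcal E=\mathcal E_i$, $\mathcal E'=\mathcal E_{1-i}$.

*Clusters.* Call a block active if the fine part of $f_A$ there has norm greater than $\delta$. An active block has energy at least $3\eta$. So there are boundedly many, and none is among the first or last $A$ blocks of the piece. Let $\hat f_A$ be $f_A$ with the fine parts of all inactive blocks removed. This increases no block energy.

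We may assume that the active blocks form clusters of fixed shapes whose mutual distances diverge. We may also assume that, seen from each cluster, $\hat f_A$ converges cell by cell. Such a limit $f$ satisfies $\mathcal E(f)\le1+\varepsilon$. It has finitely many non-constant blocks, and at least one.

*One cluster.* Shrink the fine parts of $f$ slightly, each by less than $\delta$ in norm, to get $\tilde f$ with $\mathcal E(\tilde f)<\mathcal E(f)$. Apply Lemmas 3.7 and 3.6 to $\tilde f$, and average the resulting functions over cells. Use Jensen's inequality and (3.4), with $\beta$ small in terms of $\varepsilon$. We obtain a step function $g$ with $\mathcal E'(g)<\mathcal E(f)$. We also obtain compactly supported step functions $w$, arbitrarily close to $\tilde f-g$ in $L^2$, with
$$\int w=0,\qquad\|\mathcal Tw\|_\infty\le\kappa_1+\varepsilon.$$

Shrink the fine part of each block of $g$ by $\delta$ in norm, or to zero if it is smaller than that. Call the result $\tilde g$. It has finitely many non-constant blocks, each interior to the domain of $\mathcal E'$, and $\mathcal E'(\tilde g)\le\mathcal E'(g)$.

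Let $g^*$ have the fine parts of $\tilde g$ and the block means of $f-w$. As $w\to\tilde f-g$, these means converge in $\ell^2$ to those of $\tilde g$, so $\mathcal E'(g^*)\to\mathcal E'(\tilde g)$. Fix $w$ so close that:

- $\mathcal E'(g^*)<\mathcal E(f)$;
- the blocks of $g^*$ are interior to the domain;
- $\|w-\tilde f+g\|<\delta/2$.

Outside a bounded window, $w=0$ and $g^*=f$ is constant on blocks. Hence the strict energy inequality holds on the window. Enlarge the window so that it carries at least half of $\mathcal E(f)$.

*Assembly.* For large $A$ the windows of the clusters are disjoint and lie in the piece. Let $w_A$ be the sum of the translated functions $w$. On each window, give $g_A$ the fine parts of the corresponding $\tilde g$ and the block means of $f_A-w_A$. Elsewhere put $g_A=\hat f_A$.

Then $g_A$ has the same mean as $f_A$. On each window its energy is below that of $f_A$ by a fixed positive amount. On every other block its energy is no larger.

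The function $r=f_A-w_A-g_A$ has zero block means and norm at most $3\delta$ on each block. On a window,
$$\|r\|\le\|f_A\|+\|w\|+\|\tilde g\|\le\|f_A\|+4\sigma\sqrt{2\mathcal E(f)},$$
and for large $A$ the energy of $f_A$ there is at least $\mathcal E(f)/3$. Elsewhere $r$ is the fine part of $f_A$. So $\|r\|^2\le200\sigma^2\mathcal E(f_A)$.

Each $\mathcal Tw$ vanishes at infinity, and the clusters recede from each other and from the ends of the piece. Also $\mathcal E(f_A)\ge3\eta$ unless $w_A=0$. This gives both bounds on $\mathcal Tw_A$.

On each window, the weights in a load are either constant up to a factor $1+o(1)$ or all below $e^{-A/2}$. The loads of $g_A$ are therefore at most $\eta+2e^{-A/2}$. The constant function with the same mean has loads $O(A^{-2})$ and energy less than $\mathcal E(f_A)$.

Move $g_A$ a fraction $e^{-A/3}$ of the way to this constant. By convexity the result is quiet and has energy less than $\mathcal E(f_A)$. The change has norm $O(e^{-A/3})<\nu$. So $f_A$ is not a counterexample. $\Box$

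**Proof of Theorem 2.1.** (i) Suppose that $\kappa=0$. Multiples of the $k_\mu$ are dense, so $h=\sqrt2\|\cdot\|$ on $L^2$. By (3.1), $\{\int I(f)\le1\}$ is the ball of radius $\sqrt2$. Testing with multiples of indicators gives $I(x)=x^2/2$, so $\xi_0$ is Gaussian.

Finiteness of $\kappa$ under the stated condition is part of Lemma 3.7. If $H>1/2$, then $k_1$ is bounded and non-negative, and (3.1) gives
$$h(k_1,\theta)=\sqrt{2\theta}+\frac\theta3\,\mathbb E\xi_0^3\int k_1^3+O(\theta^{3/2}),\qquad\theta\downarrow0.$$
As $\alpha>1$, (3.2) forces $\kappa=\infty$ when $\mathbb E\xi_0^3\ne0$.

(ii) Under any coupling, $|M_n^\mu(X)-M_n^\mu(B_H)|$ is at most half the oscillation of $X-B_H$ on $\{0,\dots,n\}$, hence at most $\Delta_n$. Apply Lemma 3.1.

(iii) Choose $\beta$ and $K$ as required above, and so that the terms $C\beta^H$ and $CK^{H-\gamma}$ are at most $\varepsilon$. Choose an integer $N_1\ge2$, and then $\delta$, with
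$$K^H\big(N_1^{H-1}+\delta\sqrt{N_1}\big)\le\varepsilon.\tag{3.7}$$
Choose an integer $N_0$ with $N_0\eta>a+1$. Then take $A$ large, and finally let $n\to\infty$.

*Random cuts.* Let $g$ be a smooth noise. Divide the line into periods of $2N_0A^2+A^3$ blocks. Each period starts with $N_0$ runs of $2A^2$ blocks, whose midpoints we call candidates. Put $y_c=1$ if both loads of $g$ at the candidate $c$ are at most $\eta$, and $y_c=0$ otherwise.

A period in which all $y_c$ vanish has energy at least $N_0\eta$. Whp no such period meets $\Omega$. On the exceptional event we put $g'=g$.

Otherwise, let $x_j\in(0,1)$ and $\pi_j>0$ be the nodes and weights of a Gauss quadrature rule on $[0,1]$ which is exact for polynomials of degree below $N_0$. In each period meeting $\Omega$, draw a label $(c,j)$ with probability
$$\pi_j\,y_c\prod_{c'\ne c}(1-x_jy_{c'}).\tag{3.8}$$
If $Q\ge1$ of the $y_c$ equal one, these numbers sum to $Q\int_0^1(1-x)^{Q-1}dx=1$. Cut the line at the chosen candidates. The resulting pieces have between $A^3$ and $2A^3$ blocks.

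The weight (3.8) factorises across $c$. Hence, given the labels, the restrictions of $g$ to the pieces are independent. Each has a density with respect to its unconditional law. This density vanishes off the quiet functions, and on them it lies between positive constants depending only on $N_0$.

*Matching on a piece.* Put $\theta=1+\varepsilon$, and condition further on the mean $t$ of $g$ over a piece $J\subset\Omega$. Suppose that $F_*(t)=|J|\tilde I(t)<\theta$. Then the constant $t$ is interior to the convex set of quiet functions. By Lemma 3.2(b), the conditional laws satisfy a large deviation principle, also along $t_n\to t$. The rate is $\mathcal E_0-F_*(t)$ on quiet functions with mean $t$, and infinite elsewhere.

Let $\mathcal R$ consist of the pairs $(g,g')$ such that $\mathcal E_0(g)<3$ and $\Psi(g)-g'$ is $e$-admissible for some $e<\mathcal E_0(g)+\mathcal E_0(g')+\nu$. This set is open. The two hypotheses of Lemma 3.4 hold for the following reasons.

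- Given $g$, apply Lemma 3.8 with $i=1$ to $\Psi(g)$.
- Given $g'$, apply it with $i=0$, and take the preimage under $\Psi$ which has the same block energies.

By the conditional form of Lemma 3.4, we can resample $g$ on $J$ as $g'$, with the same conditional law and the same mean. The pair lies in $\overline{\mathcal R}$ except with probability $n^{-1-\varepsilon+o(1)}$. This bound is uniform, since up to translation there are finitely many types of pieces.

Do this independently on all pieces inside $\Omega$, and put $g'=g$ elsewhere. Then $g'$ is a smooth noise, and whp the relation holds on every piece in $[-n,n]$.

Couple $g$ with $f=P_\beta\xi$ by Lemma 3.5, with $\nu'=\nu/(2A^3)$. Couple $g'$ with $\omega$ by Lemma 3.3. By (3.3)–(3.5), whp
$$\big|\langle k_t,\xi-\omega\rangle-E(t)+E(0)\big|\le C\varepsilon\quad(Lt=0,\dots,n),\qquad E(t):=\langle q_t1_\Omega,f-g'\rangle.$$

Let $N_2=\lceil A^{4/(1-H)}\rceil$. Let $V_t$ be the union of the $N_2$ consecutive pieces ending with the one that contains $t$, and let $\Omega_t$ be the part of $\Omega$ to the left of $V_t$. We split $E(t)$ accordingly.

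*The far part.* On $\Omega_t$ write
$$f-g'=(1-P_K)(f-g')+P_K(f-g)+P_K(g-g').$$
The distance from $\Omega_t$ to $t$ is at least $D=(N_2-1)KA^3$. For each $t$, the set $\Omega_t$ has boundedly many possible values.

For each of these values, the first term contributes at most $CKD^{H-1}$ in $\|\cdot\|_*$, by (3.3) and (3.4).

For the second term, sum by parts using Lemma 3.5. This gives two weighted sums of i.i.d. centred variables, with the same bound. The boundary term is at most $\nu$ times a power of $A$.

For the third term, condition on the labels. The contributions of different pieces are then independent. They are centred, because $g$ and $g'$ have the same conditional law. Since $\int_J(g-g')=0$, we may subtract from $q_t$ its mean on each piece. The density bound and (3.4) now give the estimate $C_{N_0}KA^3D^{H-1}$ in $\|\cdot\|_*$.

All these bounds tend to zero as $A\to\infty$. So whp the far part is at most $\varepsilon$ in absolute value, for all $t$.

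*The near part.* Whp both $g$ and $g'$ have energy at most $2$ on every $V_t$. On each piece $J\subset V_t$ we then have $f-g'=w_J+r_J+s_J$ as in the definition of admissibility, except that $\|s_J\|\le3\nu$. The parameters $e_J$ sum to at most $5$. Hence
$$\Big|\sum_J\mathcal Tw_J(t)\Big|\le\kappa_1+7\varepsilon.$$

The function $r=\sum r_J$ has zero block means and $\|r\|\le C$. Separate the blocks within distance $N_1K$ of $t$ from the others. Then (3.4) and (3.7) give
$$|\langle q_t,r\rangle|=|\langle(1-P_K)q_t,r\rangle|\le CK^H\big(\delta\sqrt{N_1}+N_1^{H-1}\big)\le C\varepsilon.$$
The $s_J$ contribute at most $C|V_t|^H\sqrt{N_2}\,\nu\le\varepsilon$. So whp $|E(t)|\le\kappa_1+C\varepsilon$ for all $t$.

At the single point $t=0$, the near part involves boundedly many cell values of $f$ and $g'$, and these tend to zero in probability. Thus $|E(0)|\le2\varepsilon$ whp.

We conclude that $\Delta_n/L^\alpha\le(1+\varepsilon)^\alpha\kappa+C\varepsilon$ whp. Let $\varepsilon$ tend to zero slowly with $n$, and combine this with (ii). $\Box$

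**Proof of Theorem 2.2.** The function
$$\varrho(y)=\frac{\sin\pi\alpha}{\pi}\,\frac{\ell^\alpha}{y(y-\ell)^{\alpha}},\qquad y>\ell,$$
is a probability density. A beta integral gives $\int_\ell^x(x-y)^d\varrho(y)\,dy=x^d$ for $x>\ell$. Hence $2u_\ell=q_0-\int q_{-y}\varrho(y)\,dy$. This is the prediction formula for fBm, see Nuzman and Poor (2000). It shows that $|\langle u_\ell,w\rangle|\le1$ on $\mathcal B_0$. So $\pm u_\ell$ are limits of functions $k_\mu$, and $\kappa\ge\kappa_0$.

Write $k=k_\mu=U_+-U_-$ with $U_\pm=\sum\mu_i^\pm q_{\tau_i}$. Each $U_\pm$ is a combination of translates of $q_0/2$, with non-negative weights of sum at most one. For convex $\Phi\ge0$ with $\Phi(0)=0$, Jensen's inequality gives
$$\int\Phi(\lambda U_\pm)\le\int\Phi(\lambda q_0/2).\tag{3.9}$$

Let $\Lambda''$ be monotone. By reflection we may assume that it is non-decreasing, and then so is $\Lambda(y)/y^2$. Choose $\ell$ with $\|u_\ell\|=\|k\|$. Given $\lambda>0$, put $y_0=\lambda c_H\ell^d/2$ and $\rho=\Lambda(y_0)/y_0^2$.

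The function $\Phi(y)=(\Lambda(y)-\rho y^2)_+$ vanishes for $y\le y_0$. It is convex and non-decreasing, because $2\rho\le\Lambda''(y_0)$. By (3.9),
$$\int\big(\Lambda(\lambda k)-\rho\lambda^2k^2\big)\le\int\Phi(\lambda U_+)\le\int\big(\Lambda(\lambda u_\ell)-\rho\lambda^2u_\ell^2\big).$$
Therefore $h(k)\le h(u_\ell)$. The same argument with $(\rho y^2-\Lambda(-y))_+$, $\rho=\Lambda(-y_0)/y_0^2$ and $U_-$ gives $h(k)\ge h(-u_\ell)$. Thus $\kappa=\kappa_0$.

In the symmetric case $h\le\sqrt2\|\cdot\|$. Choose $\ell$ with $2\|u_\ell\|^2=\|k\|^2$, and take the even convex function $\Phi(y)=(\rho y^2-\Lambda(y))_+$. Since $\Phi(\lambda k)\le\Phi(\lambda U_+)+\Phi(\lambda U_-)$, we get $\int\Lambda(\lambda k)\ge2\int\Lambda(\lambda u_\ell)$. By dilation,
$$\sqrt2\|k\|-h(k)\le2\big(\|u_\ell\|-h(u_\ell,1/2)\big)\le2^{1-\alpha}\kappa_0.\qquad\Box$$

**Proof of Theorem 2.3.** Here $\Lambda=\ln\cosh$ and $h(k)\le\min(\|k\|_1,\sqrt2\|k\|)$.

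(i) We have
$$\sqrt2\|u_\ell\|-\|u_\ell\|_1=\frac{c_H}2\Big(\frac{\ell^H}{\sqrt H}-\frac{\ell^\alpha}\alpha\Big).\tag{3.10}$$
This is largest at $\ell=H$, where it takes the stated value.

For the converse, let $e(v)=v^2/4$ on $[0,2]$ and $e(v)=v-1$ for $v\ge2$. Power series show that on $[0,1]$
$$I(x)\le x^2/2+x^3/4\le2(1-\sqrt{1-x})^2.$$
Hence $I(v-e(v))\le v^2/2$. In (3.1) take $f=v-e(v)$ with $v=\sqrt2u_\ell/\|u_\ell\|$. This gives
$$\sqrt2\|u_\ell\|-h(u_\ell)\le\frac{c_H}2\,\ell^\alpha\int_0^1y^d\,e\big(2\sqrt{H/\ell}\;y^d\big)\,dy.$$
The function $\ln e(v)$ is concave in $\ln v$. By Prékopa's theorem, the right-hand side is log-concave in $\ln\ell$. It is continuously differentiable and equals (3.10) for $\ell\le H$. Its maximum is therefore at $\ell=H$. The bounds on $\kappa$ follow from Theorem 2.2.

(ii) Denote the right-hand side of (2.1) by $\kappa_*$. Let $Y$ be the stable process without positive jumps for which $\ln\mathbb Ee^{\lambda Y_1}=\lambda^\alpha/(c_H\Gamma(\alpha))$, and let $\Pi_t$ be its semigroup. Its generator is $\mathcal T^{-1}$.

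By Suprun's formula (Bertoin (1997), Theorem 1), the Green function of $(0,\ell)$ with starting point $\ell x$ is $G=c_H\ell^dG_x(\cdot/\ell)$. We have $\|G_x\|_1=x^d(1-x)/\alpha$. Maximising over $\ell$ and $x$ gives
$$\sup_G\big(\sqrt{2\theta}\|G\|-\|G\|_1\big)=2\kappa_*\theta^\alpha.\tag{3.11}$$
Dynkin's formula gives $|\langle G,w\rangle|\le2$ on $\mathcal B_1$. So $G/2$ is a limit of functions $k_\mu$, and $\kappa\ge\kappa_*$ for every $H>1/2$.

Fix $k=k_\mu\ne0$ and $c>0$. We claim that $z=(|k|-c)_+$ satisfies
$$\sqrt{2\theta}\|z\|-\|z\|_1\le\kappa_*\theta^\alpha,\qquad\theta>0.\tag{3.12}$$
As $\alpha>1$, it suffices to treat $(k-c)_+$ and $(-k-c)_+$ separately, sharing $\theta$ in proportion to their squared norms. So let $z=(k-c)_+\ne0$, a continuous function with compact support.

Fourier transformation gives $\Pi_t^*k-k=\int_0^t\Pi_s^*\mu\,ds$. By Jensen's inequality,
$$\int(z-\Pi_t^*z)_+\le\int(k-\Pi_t^*k)_+\le t/2.$$
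Put $r=\sqrt{2\theta}z/\|z\|-1$. For $b>0$, consider the optimal stopping value
$$V(x)=\sup_\tau\mathbb E_x\int_0^\tau e^{-bs}r(Y_s)\,ds.$$
It is non-negative, continuous and vanishes at infinity. It also satisfies $V\ge\int_0^te^{-bs}\Pi_sr\,ds+e^{-bt}\Pi_tV$. Integrating against $z$, dividing by $t$ and letting $t\downarrow0$, we find
$$\langle z,r\rangle\le(1/2+b\|z\|_1)\sup V.$$

It is optimal to stop on leaving $\{V>0\}$. Hence, for the exit time $\tau$ of any bounded interval inside this set,
$$V(x)\le\mathbb E_x\Big[\int_0^\tau r(Y_s)\,ds+V(Y_\tau)\Big].$$
Since $r=-1$ far out, this forces all components of $\{V>0\}$ to be bounded. Let $\theta_j=\frac12\int(r+1)^2$ over the $j$th component.

The process leaves a component either through its right endpoint, where $V=0$, or to the left. By (3.11), the running maximum $\sup_{y\le x}V(y)$ increases by at most $2\kappa_*\theta_j^\alpha$ across the $j$th component. Only finitely many components reach any given positive height. So $\sup V\le2\kappa_*\sum\theta_j^\alpha\le2\kappa_*\theta^\alpha$. Letting $b\downarrow0$ proves (3.12).

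Define $\rho$ by
$$\rho\|k\|^2=\sup_\theta\big(\sqrt{2\theta}\|k\|-\kappa_*\theta^\alpha\big).$$
This supremum is proportional to $\|k\|^{\alpha/H}$, and $\alpha/H<2$. Thus (3.12) gives $\|z\|_1\ge\rho\|z\|^2$ for $z=(|k|-c)_+$. The derivative of $\|z\|^2$ in $c$ is $-2\|z\|_1$, so $\|z\|^2\le\|k\|^2e^{-2\rho c}$.

Let $\Xi\ge0$ have tail $\Lambda''$. Then $\mathbb E\Xi=1$ and $2\Lambda(y)=y^2-\mathbb E(|y|-\Xi)_+^2$. The density of $\Xi$ minus the gamma density $4xe^{-2x}$ has the sign of
$$t(1+t)^2-2\operatorname{artanh}t=-t+2t^2+\tfrac13t^3-\tfrac25t^5-\cdots,\qquad t=\tanh x.$$
By Descartes' rule and the equality of the means, the sign pattern is $-,+,-$. So $\Xi$ is below this gamma law in convex order. With $S=\sqrt2\|k\|$ and $y=\lambda/(\lambda+\rho)$, we obtain
$$\int\Lambda(\lambda k)\ge\frac{\lambda^2S^2}4\big(1-\mathbb Ee^{-2\rho\Xi/\lambda}\big)\ge\frac{\lambda^2S^2}4(1-y^2).$$

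Now take $\theta=y^{-2/H}$ in the definition of $\rho$. For $H\le2/3$ we have $2y^{1/H-1}\le1+y$, so
$$\kappa_*\ge y^2S-\frac{\lambda S^2}2(1-y)y^{1+1/H}\ge y^2S-\frac{\lambda S^2}4y^2(1-y^2).$$
Consequently, for every $\lambda>0$,
$$\kappa_*+\frac1\lambda\Big(1+\int\Lambda(\lambda k)\Big)\ge y^2S+\frac1\lambda+\frac{\lambda S^2}4(1-y^2)^2\ge S.$$
Hence $\sqrt2\|k\|-h(k)\le\kappa_*$, which completes the proof. $\Box$
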